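\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\bsn}{\boldsymbol{n}}
\newcommand{\bsw}{\boldsymbol{\omega}}

\begin{document}

\title{An Elementary Proof of the $N^{-2/3}$ Discrepancy Bound for Acceptance-Rejection Samplers in Dimension 1}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short proof of a theorem of Zhu and Dick: an acceptance-rejection sampler driven by a Fibonacci lattice produces $N$ samples with discrepancy $\mathcal{O}(N^{-2/3})$, whenever the target density is twice continuously differentiable with non-vanishing curvature. The proof uses no Fourier series. It rests on Dirichlet's approximation theorem, Hermite's identity for the floor function and an integration by parts, and it applies equally to all rank-one lattices with bounded partial quotients.

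We also treat their second driver sequence, the Kronecker sequence of a cubic number field. A separate short argument proves their bound $\mathcal{O}(N^{-2/3}\log N)$ without the logarithm.

\textbf{Keywords}: Acceptance-rejection sampler, discrepancy, Fibonacci lattice points, sums of fractional parts, Kronecker sequence.
\end{abstract}

\section{Introduction}

Acceptance-rejection turns uniformly distributed points into samples from a density which is known only up to a constant factor. If the uniform points are random, the samples approach the target distribution at the rate $N^{-1/2}$. A well chosen deterministic input can do better, and the gain is measured by the discrepancy. For a density $\psi:[0,1]\to\mathbb{R}_+$ with $C=\int_0^1\psi(x)\rd x>0$ and a point set $P_N=\{p_1,\ldots,p_N\}\subset[0,1]$, $N\ge1$, the star-discrepancy is
\[
D^*_{N,\psi}(P_N)=\sup_{t\in[0,1]}\Big|\frac1N\sum_{j=1}^N1_{[0,t)}(p_j)-\frac1C\int_0^t\psi(x)\rd x\Big|.
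\]
The sampler studied in this paper is the following one.

\begin{algorithm}
Let $\psi\le L<\infty$, and let $T_M=\{(x_j,y_j)\mid j=1,\ldots,M\}\subset[0,1]^2$ be a driver sequence.
\begin{itemize}
\item[i)] Accept the index $j$ if $Ly_j\le\psi(x_j)$. Let $N$ be the number of accepted indices.
\item[ii)] Return the point set $Q_N(T_M;\psi)$ formed by the $x_j$ with $j$ accepted.
\end{itemize}
\end{algorithm}

\subsection{Discrepancy bounds}

Zhu and Dick \cite{ZD} considered twice continuously differentiable densities with non-vanishing curvature, that is, with $\psi''\neq0$ on $[0,1]$. Their sharpest result \cite[Theorem~2]{ZD} is the rate $N^{-2/3}$ for the Fibonacci lattice
\[
\mathcal{F}_k=\{(j/F_k,\{jF_{k-1}/F_k\})\mid j=1,\ldots,F_k\},
\]
where $F_k$ is the $k$-th Fibonacci number and $\{u\}=u-\lfloor u\rfloor$. We prove it in the following form, in which $\|u\|$ is the distance from $u$ to the nearest integer.

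\begin{theorem}\label{Th:lattice}
Let $\psi:[0,1]\to[0,L]$ be twice continuously differentiable with non-vanishing curvature. Let $M\ge1$, $\theta\in\mathbb{R}$ and $0<c\le1/2$ satisfy
\begin{equation}\label{bad}
\|q\theta\|\ge c/q\qquad\text{for all integers }1\le q<M,
\end{equation}
and let $\mathcal{L}_M=\{(j/M,\{j\theta\})\mid j=1,\ldots,M\}$. Then
\[
D^*_{N,\psi}(Q_N(\mathcal{L}_M;\psi))\le C_{\psi,L,c}\,N^{-2/3}.
\]
Every Fibonacci lattice $\mathcal{F}_k$ is of this form with $c=1/4$, so for $\mathcal{F}_k$ the constant depends only on $\psi$ and $L$.
\end{theorem}

The only earlier proof for $\mathcal{F}_k$ that we know is the one in \cite{ZD}. It completes the graph of $\psi/L$ to a closed convex curve, and applies a general Erd\H{o}s-Tur\'an inequality together with two Fourier decay estimates of Brandolini, Colzani, Gigante and Travaglini \cite{BCGT}. The resulting sum over the dual lattice is then split according to the sizes of both coordinates, and bounded with the help of known estimates for Fibonacci lattices.

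None of these steps is needed. The number of accepted points can be written exactly in terms of fractional parts. We cut the resulting sum into pieces on which the slope of the phase is close to a fraction $a/q$. Each piece contributes $\mathcal{O}(Mq^{-3/2})$, and \eqref{bad} shows that few fractions occur. Sections~\ref{sec:count} and~\ref{sec:PT1} contain the whole argument.

The underlying ideas are classical. Summing fractional parts over blocks of $q$ terms, with $q$ supplied by Dirichlet's theorem, is Vinogradov's elementary method \cite[Problems for Chapter~III]{Vin}, which in its usual form loses a logarithm. Attaching an arc of the curve to each fraction goes back to Voronoi \cite{Vor}, see also \cite{Hux}. Van der Corput \cite{vdC} proved the logarithm-free bound $\mathcal{O}(M\lambda^{1/3}+\lambda^{-1/2})$ for a sum of $M$ centred fractional parts whose phase has second derivative of size $\lambda$. We do not use this theorem. Our phase has $\lambda=M^{-2}$, so a direct application would give only $\mathcal{O}(M)$.

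The second driver sequence in \cite{ZD} is
\[
\mathcal{K}_M=\{(\{j\alpha\},\{j\beta\})\mid j=1,\ldots,M\}.
\]
For it, the rate $N^{-2/3}\log N$ is deduced in \cite[Theorem~1]{ZD} from the proof of the main result of \cite{BCGT}. We recover this bound and remove the logarithm.

\begin{theorem}\label{Th:cubic}
Let $\psi$ be as in Theorem~\ref{Th:lattice}. Let $\alpha,\beta$ be real numbers such that $1,\alpha,\beta$ is a basis of a number field of degree $3$ over $\mathbb{Q}$. Then
\[
D^*_{N,\psi}(Q_N(\mathcal{K}_M;\psi))\le C_{\psi,L,\alpha,\beta}\,N^{-2/3}.
\]
\end{theorem}

The proof is given in Section~\ref{sec:PT2}. It keeps the Fourier outline of \cite{BCGT} and, like that paper, quotes Schmidt's theorem on linear forms. Remark~\ref{Rem:Thue} explains why a deep Diophantine input is to be expected here. The general Erd\H{o}s-Tur\'an inequality and the convex geometry that accompanies it are replaced by an average over a small square.

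\subsection{Integration error}

The Koksma-Hlawka inequality for non-uniform measures \cite{AD} bounds the integration error by the variation of the integrand times the star-discrepancy. This gives the following consequence.

\begin{corollary}
Let $P_N$ be the sample set of Theorem~\ref{Th:lattice} or Theorem~\ref{Th:cubic}, and let $C'$ be the constant in that theorem. If $g:[0,1]\to\mathbb{R}$ has finite total variation $V(g)$, then
\[
\Big|\frac1N\sum_{x\in P_N}g(x)-\frac1C\int_0^1g(x)\psi(x)\rd x\Big|\le C'\,V(g)\,N^{-2/3}.
\]
\end{corollary}

\section{A counting criterion for driver sequences}\label{sec:count}

Put $f=\psi/L$. Then $0\le f\le1$, and $|f''|$ lies between two positive constants. The constants implied by $\lesssim$, $\gtrsim$, $\asymp$ and $\mathcal{O}$ may depend on $f$, and on $c$ or $\alpha,\beta$, but on nothing else. For a driver sequence $T_M$ let
\[
Z(t)=\#\{j\mid x_j<t,\ y_j\le f(x_j)\},\qquad
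\Delta=\sup_{t\in[0,1]}\Big|Z(t)-M\int_0^tf(x)\rd x\Big|.
\]
The following normalization step is the same as in \cite{ZD}.

\begin{lemma}\label{Lem:count}
If $x_j=1$ for at most one $j$ and $\Delta\lesssim M^{1/3}$, then
$D^*_{N,\psi}(Q_N(T_M;\psi))\lesssim N^{-2/3}$.
\end{lemma}

\begin{proof}
Let $\sigma=\int_0^1f>0$. Since $|N-Z(1)|\le1$, we have $|N-M\sigma|\le\Delta+1\lesssim M^{1/3}$. As $N\ge1$, this implies $M\lesssim N$. For every $t$,
\[
\Big|Z(t)-\frac N\sigma\int_0^tf\Big|\le\Delta+|M\sigma-N|\lesssim M^{1/3}\lesssim N^{1/3}.
\]
Now divide by $N$.
\end{proof}

\section{Proof of Theorem~\ref{Th:lattice}}\label{sec:PT1}

We may assume $M\ge2$. Let $B(u)=\{u\}-\frac12$. For an interval $I=[b,b')$ with integer end points and length $|I|$, write
\[
S(h;I)=\sum_{j\in I\cap\mathbb{Z}}B(h(j)).
\]
We use this sum for the two functions
\[
\phi(x)=f(x/M)-\theta x,\qquad\phi_0(x)=-\theta x,\qquad 0\le x\le M.
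\]
For $1\le j<M$ we have $0<\{j\theta\}<1$ by \eqref{bad}. Hence the indicator of the event $\{j\theta\}\le f(j/M)$ equals
\[
\lfloor f(j/M)-\{j\theta\}\rfloor-\lfloor-\{j\theta\}\rfloor=f(j/M)-B(\phi(j))+B(\phi_0(j)).
\]
Let $0<t\le1$ and $n=\lceil tM\rceil$. Summing over $1\le j<n$, and comparing $\sum f(j/M)$ with an integral, we obtain
\begin{equation}\label{exact}
Z(t)-M\int_0^tf=S(\phi_0;[1,n))-S(\phi;[1,n))+\mathcal{O}(1).
\end{equation}
It remains to show that both sums are $\mathcal{O}(M^{1/3})$. The first lemma replaces such a sum by an integral.

\begin{lemma}\label{Lem:block}
Let $a/q$ be a reduced fraction such that $q\ge1$ divides $|I|$. Let $h'$ be continuous and monotone on the closure of $I$, and put $g(x)=qh(x)-ax$. Then
\[
\Big|S(h;I)-\frac1q\int_IB(g(x))\rd x\Big|\le2+2\int_I|g'(x)|\rd x.
\]
\end{lemma}

\begin{proof}
Cut $I$ into blocks $J$ of length $q$. Let $u$ and $v$ be the minimum and maximum of $g$ on the closure of one block. Since $B(w+s)\le B(w)+s$ for $s\ge0$, we have for $x\in J$
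\begin{equation}\label{squeeze}
B(v)-(v-u)\le B(g(x))\le B(u)+(v-u).
\end{equation}
In the same way, $h(j)=(aj+g(j))/q$ gives, for integers $j\in J$,
\[
B\Big(\frac{aj+v}q\Big)-\frac{v-u}q\le B(h(j))\le B\Big(\frac{aj+u}q\Big)+\frac{v-u}q.
\]
The numbers $aj$ run through all residues modulo $q$. Hermite's identity $\sum_{i=0}^{q-1}\lfloor(i+w)/q\rfloor=\lfloor w\rfloor$ therefore gives $\sum_{j}B((aj+w)/q)=B(w)$ for every real $w$. Thus $S(h;J)$ lies between the two bounds in \eqref{squeeze}, and so does the mean value $q^{-1}\int_JB(g)$. These bounds differ by
\[
(v-u)+(\lfloor v\rfloor-\lfloor u\rfloor).
\]
The sum of this quantity over all blocks is at most the total variation of $g$ plus that of $\lfloor g\rfloor$. As $g$ consists of at most two monotone pieces, the second variation exceeds the first by at most $2$.
\end{proof}

The integral is estimated by van der Corput's derivative tests. We include the function $e(u)=e^{2\pi\mathrm{i}u}$ for use in Section~\ref{sec:PT2}.

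\begin{lemma}\label{Lem:osc}
Let $G=B$ or $G=e$. Let $g$ be twice continuously differentiable on a compact interval $I$, with $g'$ monotone, and let $\mu>0$.
\begin{itemize}
\item[(i)] If $|g'|\ge\mu$ on $I$, then $|\int_IG(g(x))\rd x|\lesssim\mu^{-1}$.
\item[(ii)] If $|g''|\ge\mu$ on $I$, then $|\int_IG(g(x))\rd x|\lesssim\mu^{-1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $G$ has a bounded primitive $\Gamma$. For (i), integrate $G(g)=(\Gamma\circ g)'/g'$ by parts, and note that $1/g'$ is monotone and bounded by $1/\mu$. For (ii), the set where $|g'|<\sqrt\mu$ is an interval of length at most $2/\sqrt\mu$. Apply (i) to the at most two remaining intervals.
\end{proof}

Recall Dirichlet's theorem: for real $\xi$ and real $P\ge1$ there is a reduced fraction $a/q$ with $1\le q\le P$ and $|q\xi-a|\le1/P$. It first gives a bound which suffices for $\phi_0$ and for short sums.

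\begin{lemma}\label{Lem:short}
Let $h'$ be continuous and monotone, with $|h'+\theta|\le\eta$, on the closure of $I$. If $|I|<M$, then $|S(h;I)|\lesssim\log M+\eta|I|^2$.
\end{lemma}

\begin{proof}
Choose a reduced $a/q$ with $q\le|I|$ and $|q\theta+a|\le1/|I|$. By \eqref{bad}, $q\ge c|I|$. We have $|qh'-a|\le1/|I|+q\eta$, so by Lemma~\ref{Lem:block} and $|B|\le\frac12$ the first $q$ terms of the sum contribute $\mathcal{O}(1+\eta q^2)$. Remove them and repeat. Each step multiplies the remaining length by at most $1-c$, so there are $\mathcal{O}(\log M)$ steps. The lengths $q$ add up to the original $|I|$.
\end{proof}

In particular, $|S(\phi_0;[1,n))|\lesssim\log M$. We now turn to $\phi$. Put $R=M^{2/3}$, so that
\begin{equation}\label{deriv}
|\phi'+\theta|\lesssim M^{-1},\qquad|\phi''|\asymp M^{-2}=R^{-3}.
\end{equation}

\medskip\noindent\emph{Cutting the sum.}
Call a reduced fraction $a/q$ with $1\le q\le R$ \emph{admissible} at $x$ if $|q\phi'(x)-a|\le1/R$. By Dirichlet's theorem some fraction is admissible at every $x$. By \eqref{deriv}, the points at which a given $a/q$ is admissible form an interval of length $\mathcal{O}(R^2/q)$.

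Start at $x=1$. Choose an admissible fraction $a/q$, and advance in steps of length $q$ for as long as it stays admissible. Then choose a new admissible fraction, and so on. Stop as soon as $x>n-R$. A fraction which has been dropped never becomes admissible again. We have thus cut $[1,n)$ into intervals $I_{a/q}$, one for each fraction used, and a final interval of length less than $R$. By Lemma~\ref{Lem:short}, the final interval contributes $\mathcal{O}(\log M+R^2/M)=\mathcal{O}(M^{1/3})$.

\medskip\noindent\emph{The contribution of one fraction.}
The length of $I_{a/q}$ is a multiple of $q$, and is $\lesssim R^2/q+q\lesssim R^2/q$. Each point of $I_{a/q}$ is within distance $q$ of a point where $a/q$ is admissible. Hence $g(x)=q\phi(x)-ax$ satisfies
\[
|g'|\lesssim\frac1R+\frac{q^2}{R^3}\lesssim\frac1R,\qquad|g''|\gtrsim\frac q{M^2}\qquad\text{on }I_{a/q}.
\]
Lemma~\ref{Lem:block} and Lemma~\ref{Lem:osc}(ii) give
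\begin{equation}\label{one}
|S(\phi;I_{a/q})|\lesssim\frac1q\cdot\frac M{\sqrt q}+1+\frac Rq\lesssim\frac M{q^{3/2}},
\end{equation}
where the last step uses $Mq^{-3/2}=(R/q)^{3/2}$ and $q\le R$.

\medskip\noindent\emph{Counting the fractions.}
If $a/q$ is used, then \eqref{bad} and \eqref{deriv} show that
\[
\frac cq\le|q\theta+a|\lesssim\frac1R+\frac qM.
\]
This forces $q\gtrsim\min\{R,\sqrt M\}=\sqrt M$. Dividing by $q$, we then see that $|\theta+a/q|\lesssim1/M$. So all the fractions lie in one interval of length $\mathcal{O}(1/M)$. Distinct fractions with denominators at most $X$ differ by at least $X^{-2}$. Hence $\mathcal{O}(1+X^2/M)$ of our fractions have $q\le X$, and there are none unless $X\gtrsim\sqrt M$. In either case their number is $\mathcal{O}(X^2/M)$. Grouping them by $X/2<q\le X$ and using \eqref{one}, we get
\[
\sum_{a/q}|S(\phi;I_{a/q})|\lesssim\sum_{X=R,\,R/2,\,R/4,\ldots}\frac{X^2}M\cdot\frac M{X^{3/2}}\lesssim\sqrt R=M^{1/3}.
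\]
By \eqref{exact} we have $\Delta\lesssim M^{1/3}$, and Lemma~\ref{Lem:count} gives the discrepancy bound.

\medskip\noindent\emph{The Fibonacci lattice.}
Let $M=F_k$, $\theta=F_{k-1}/F_k$ and $p(x)=x^2+x-1$. Cassini's identity says that $|p(\theta)|=M^{-2}$. Let $a$ be a nearest integer to $q\theta$, so that $0\le a/q\le1$. As $p$ has no rational root, $|p(a/q)|\ge q^{-2}$. Since $|p'|\le3$ on $[0,1]$, for $q\le M/2$ we get
\[
3|\theta-a/q|\ge q^{-2}-M^{-2}\ge\tfrac34q^{-2}.
\]
For $M/2<q<M$, the coprimality of $F_{k-1}$ and $F_k$ gives $\|q\theta\|\ge1/M>1/(2q)$. Thus \eqref{bad} holds with $c=1/4$, which completes the proof. \qed

\begin{remark}
If $\theta$ is a reduced fraction with denominator $M$ and partial quotients at most $b$, then the best approximation property of convergents gives \eqref{bad} with $c=1/(b+2)$. Theorem~\ref{Th:lattice} therefore also confirms the extension to such lattices suggested in \cite[Remark~2]{ZD}.
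\end{remark}

\section{Proof of Theorem~\ref{Th:cubic}}\label{sec:PT2}

Let $\bsw=(\alpha,\beta)$. For $\bsn=(n_1,n_2)\in\mathbb{Z}^2$ put $|\bsn|=\max\{|n_1|,|n_2|\}$ and $r(\bsn)=\max\{1,|n_1|\}\max\{1,|n_2|\}$. We quote the following theorem of Schmidt \cite{Sch}.

\begin{proposition}\label{Prop:Schmidt}
Let $\alpha,\beta$ be real algebraic numbers with $1,\alpha,\beta$ linearly independent over $\mathbb{Q}$. For each $\varepsilon>0$ there is a $\gamma>0$ such that $\|\bsn\cdot\bsw\|\ge\gamma\,r(\bsn)^{-1-\varepsilon}$ for all $\bsn\in\mathbb{Z}^2\setminus\{\boldsymbol{0}\}$.
\end{proposition}

For $\bsn\ne\boldsymbol{0}$ we then have
\begin{equation}\label{dioph}
\|\bsn\cdot\bsw\|\gtrsim r(\bsn)^{-5/4}\qquad\text{and}\qquad\|\bsn\cdot\bsw\|\gtrsim|\bsn|^{-2}.
\end{equation}
The first bound is Proposition~\ref{Prop:Schmidt}. For the second, fix an integer $d\ge1$ such that $d\alpha$ and $d\beta$ are algebraic integers, and let $a$ be the integer nearest to $\bsn\cdot\bsw$. The non-zero algebraic integer $d(\bsn\cdot\bsw-a)$ has norm at least $1$ in absolute value, and its two other conjugates are $\mathcal{O}(|\bsn|)$.

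Extend $f$ to $[-1,2]$ by its quadratic Taylor polynomials at $0$ and $1$, and let $K=1+\max_{[-1,2]}|f'|$. Fix $t\in[0,1]$; all estimates below are uniform in $t$. For $|\rho|\le1$ let
\[
A_\rho=\{(x,y)\mid-\rho\le x\le t+\rho,\ -\rho\le y\le f(x)+K\rho\}.
\]
This set has area $\tau+\mathcal{O}(|\rho|)$, where $\tau=\int_0^tf$. Its Fourier transform obeys the same bound as in \cite[Lemma~11]{BCGT}, which for a graph can be seen directly.

\begin{lemma}\label{Lem:decay}
For $\bsn\ne\boldsymbol{0}$ and $|\rho|\le1$ we have
$|\hat1_{A_\rho}(\bsn)|\lesssim|\bsn|^{-3/2}+r(\bsn)^{-1}$.
\end{lemma}

\begin{proof}
As $f$ is convex or concave, $A_\rho$ projects onto a union of at most two intervals of the $x$-axis. Consider the part above one such interval $I$. If $n_2=0$, an integration by parts in $x$ gives $\mathcal{O}(1/|n_1|)$. Otherwise, integration in $y$ gives the bound
\[
\frac1{|n_2|}\Big|\int_Ie(n_1x)\rd x\Big|+\frac1{|n_2|}\Big|\int_Ie(n_1x+n_2f(x))\rd x\Big|.
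\]
The first term is $\mathcal{O}(1/r(\bsn))$. So is the second if $|n_1|>2K|n_2|$, by Lemma~\ref{Lem:osc}(i). If $|n_1|\le2K|n_2|$, then by Lemma~\ref{Lem:osc}(ii) the second term is $\lesssim|n_2|^{-3/2}\lesssim|\bsn|^{-3/2}$.
\end{proof}

Let $A=\{(x,y)\in[0,1)^2\mid x<t,\ y\le f(x)\}$ and let $\chi$ be the $\mathbb{Z}^2$-periodization of $1_A$. For integers $s,M\ge0$ put
\[
U(s,M)=\sum_{j=s+1}^{s+M}\big(\chi(j\bsw)-\tau\big),
\]
so that $Z(t)-M\tau=U(0,M)$. We first bound an average of $U$ over the starting point. Such averaging is a familiar way to speed up Kronecker sums \cite{Has}. The smoothing in the proof is standard in lattice point problems \cite{Hla}, and the spacing argument is the one used in \cite{BCGT}, following Davenport \cite{Dav}.

\begin{lemma}\label{Lem:avg}
There is a constant $C_0$ such that, for $s\ge0$, $M\ge1$ and $H=\lceil M/27\rceil$,
\[
\Big|\frac1H\sum_{m=0}^{H-1}U(s+m,M)\Big|\le C_0M^{1/3}.
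\]
\end{lemma}

\begin{proof}
Let $\delta=M^{-2/3}$ and $\Omega=(-\delta,\delta)^2$. Convolve $1_{A_{\pm\delta}}$ with the uniform probability density on $\Omega$, and periodize the result to obtain continuous functions $\chi_\pm$. By the choice of $K$ we have $A_{-\delta}+\Omega\subset A$ and $A+\Omega\subset A_\delta$, so $\chi_-\le\chi\le\chi_+$. The mean of $\chi_\pm$ is $\tau+\mathcal{O}(\delta)$. By Lemma~\ref{Lem:decay}, its other Fourier coefficients are bounded by a constant times
\[
b(\bsn)=\big(|\bsn|^{-3/2}+r(\bsn)^{-1}\big)\min\{1,(\delta|\bsn|)^{-1}\}.
\]
These numbers are summable, so $\chi_\pm$ equals its Fourier series everywhere. Summing two geometric series gives
\[
\Big|\frac1H\sum_{m=0}^{H-1}\sum_{j=1}^Me((s+m+j)\xi)\Big|\lesssim W(\|\xi\|),\qquad W(u)=\min\Big\{M,\frac1{Mu^2}\Big\}.
\]
The average in the lemma is therefore, in absolute value,
\begin{equation}\label{fourier}
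\lesssim M\delta+\sum_{\bsn\ne\boldsymbol{0}}b(\bsn)\,W(\|\bsn\cdot\bsw\|).
\end{equation}

Consider a box $|n_1|\le X$, $|n_2|\le Y$ with $X,Y\ge1$. Applying \eqref{dioph} to differences shows that the numbers $\bsn\cdot\bsw$ from this box, including $0$, are $\eta$-separated modulo $1$, where
\[
\eta^{-1}\lesssim\min\big\{(XY)^{5/4},\max\{X,Y\}^2\big\}.
\]
Since $W$ is non-increasing with $\int_0^\infty W=2$, the sum of $W(\|\bsn\cdot\bsw\|)$ over the non-zero $\bsn$ in the box is at most $2\sum_{i\ge1}W(i\eta)\le4/\eta$.

Now let $P\ge1$ be a power of $2$ and restrict to $P/2<|\bsn|\le P$. The sum of $|\bsn|^{-3/2}W(\|\bsn\cdot\bsw\|)$ is $\lesssim P^{-3/2}P^2=P^{1/2}$. To sum $r(\bsn)^{-1}W(\|\bsn\cdot\bsw\|)$, round $\max\{1,|n_1|\}$ and $\max\{1,|n_2|\}$ up to powers of two $X,Y\le P$. Each pair $(X,Y)$ contributes $\mathcal{O}((XY)^{1/4})$, and the total is again $\mathcal{O}(P^{1/2})$. Hence \eqref{fourier} is
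\[
\lesssim M\delta+\sum_{P=1,2,4,\ldots}P^{1/2}\min\{1,(\delta P)^{-1}\}\lesssim M\delta+\delta^{-1/2}\lesssim M^{1/3}.\qedhere
\]
\end{proof}

The average can be removed at no cost. We claim that $|U(s,M)|\le3C_0M^{1/3}$ for all $s,M\ge0$, which is trivial for $M=0$. For $M\ge1$, average the identity
\[
U(s,M)=U(s+m,M)+U(s,m)-U(s+M,m)
\]
over $0\le m<H$. Since $m<M/27$, Lemma~\ref{Lem:avg} and induction on $M$ give
\[
|U(s,M)|\le C_0M^{1/3}+2\cdot3C_0(M/27)^{1/3}=3C_0M^{1/3}.
\]
Thus $\Delta\le3C_0M^{1/3}$, and Theorem~\ref{Th:cubic} follows from Lemma~\ref{Lem:count}. \qed

\begin{remark}\label{Rem:Thue}
Theorem~\ref{Th:cubic} contains Thue's approximation theorem for cubic irrationals. Take $\psi(x)=1+x^2$ and $L=2$, and suppose that $|\alpha-a/q|\le\varepsilon q^{-5/2}$ with $\varepsilon$ small. For $M=\lfloor q^{3/2}/(4\varepsilon)\rfloor$, no point $\{j\alpha\}$ with $j\le M$ lies in $(\frac1{4q},\frac3{4q})$, so the discrepancy is $\gtrsim1/q$. As $N\gtrsim M$, the theorem gives $1/q\lesssim\varepsilon^{2/3}/q$. Hence $|\alpha-a/q|\gtrsim q^{-5/2}$ for all fractions $a/q$. The rate $N^{-2/3}\log N$ gives the same conclusion up to a power of $\log q$. Any proof of either rate must therefore go beyond Liouville's inequality.
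\end{remark}

\end{document}
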